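# Distributed Hypothesis Testing with Smooth Dependent Observations: The Gap to Stein's Exponent With and Without Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study binary hypothesis testing with $m$ nodes whose scalar observations are i.i.d. over time but may be dependent across nodes under both hypotheses. Node $i$ may use any block code of entropy rate $R_i$ under the null. For smooth positive densities satisfying a tail condition and a nondegeneracy condition, we determine the gap to the centralized type-II error exponent at every rate vector, up to factors that depend only on the densities. Join two nodes by an edge if the corresponding mixed derivative of the log-likelihood ratio is not identically zero. Without feedback, the gap is of order $\sum e^{-2R_i}$, summed over non-isolated nodes. With unlimited feedback, it is of order $\sum e^{-2(R_i+R_j)}$, summed over edges. Scalar quantization attains both orders. When the nodes are independent under the null, we also obtain two exact results. The first is the high-rate constant without feedback, provided that no node is isolated and the mixed derivatives on the edges vanish nowhere. The second is the exponent with feedback for Gaussian observations, at all sufficiently high rates in general, and at all rates for a common Gaussian signal in white noise.**

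## I. INTRODUCTION

Sensors that watch the same event usually see dependent data. In a microphone array, for example, a weak source may reveal itself mainly through the correlation between recordings. If the microphones report to a central processor over limited links, a designer needs to know how many bits they must send, whether long codes do much better than simple quantizers, and whether it pays to let the processor talk back.

The information-theoretic formulation of this problem [1], [2] allows arbitrary block codes and asks for the best type-II error exponent. Exact answers are known in special cases. These include testing against independence [1] or conditional independence [3] with one encoder, zero-rate communication [2], [4], and interactive testing against independence [5]. The case of a product null hypothesis was recently treated by Wu and Watanabe [6], whose work is the closest to our exact results. For general hypotheses there are achievable schemes [2], [7], [8], and there are converses for particular families [3], [9]. We know of no converse that matches a scheme to within a constant rate for a general class of sources. High-resolution results of that kind do exist in multiterminal source coding [10].

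The detection literature has instead analyzed quantizers applied sample by sample, for which precise high-rate formulas are available [11], [12]. These formulas do not limit what block codes can do. For conditionally independent sensors, feedback leaves the exponent unchanged in most of the architectures studied in [13].

İnan, Kayaalp, Sayed and Telatar [14] connected the two approaches. They constrained the entropy of the messages under the null, proved a converse for memoryless quantizers, and showed that lattice quantization is within 1.047 bits of it at high rates. Their nodes are independent. As they observe, block codes then reach the centralized exponent at zero rate, while dependent nodes may require a joint design.

We treat dependent nodes and allow all block codes. Under the assumptions of Section II, we prove the following.

(i) We determine the gap to the centralized exponent up to constant factors, for all rates, with and without feedback. Scalar quantization is within a constant rate of optimal in both cases. Up to an additive constant, feedback at least halves the required total rate (Theorem 1 and Corollary 1).

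(ii) For a product null with no isolated nodes and nowhere-vanishing mixed derivatives on the edges, we find the exact high-rate constant without feedback. Scalar quantization followed by one bit per block comes within 0.255 bit per sample and node of it (Theorem 2).

(iii) For any number of Gaussian nodes that are independent under the null, we find the exact exponent with feedback under a sign condition. The condition always holds at high rates (Theorem 3).

*Notation:* Vectors indexed by the nodes are in boldface, and $\mathbf X^{(-i)}$ is $\mathbf X$ without its $i$th entry. We write $X_{1:n}=(X_1,\dots,X_n)$. Logarithms are natural, and $h(\cdot)$ is differential entropy. Expectations and information quantities are taken under the null unless indicated otherwise.

## II. PROBLEM FORMULATION

There are $m\ge2$ nodes and a fusion center. At time $t$, node $i$ observes $X_t^{(i)}\in\mathbb R$. The vectors $\mathbf X_t$ are i.i.d., with law $P$ under $\mathcal H_0$ and law $Q$ under $\mathcal H_1$. These laws have positive densities $p$ and $q$ on $\mathbb R^m$. Put $L:=\log(p/q)$ and $L_t:=L(\mathbf X_t)$, and let $\partial_{ij}L$ denote a mixed second derivative. We assume throughout:

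**(A1)** The second derivatives of $\log p$ and $\log q$ are bounded and Lipschitz, and $E[e^{s|\mathbf X|}]<\infty$ for some $s>0$.

**(A2)** For each $i\ne j$, either $\partial_{ij}L\equiv0$ or $E[\log|\partial_{ij}L(\mathbf X)|]>-\infty$.

By (A1), $D(P\|Q)$ and all $h(X^{(i)})$ are finite. The *interaction graph* has edge set $\mathcal E:=\{\{i,j\}:i\ne j,\ \partial_{ij}L\not\equiv0\}$. Let $\mathcal V$ be its set of non-isolated nodes.

**Remark 1.** Any two nondegenerate Gaussian laws satisfy (A1) and (A2). So does testing white Gaussian noise $\mathbf N$ against $A\mathbf v+\mathbf N$, where $\mathbf v$ is fixed and $A$ is an independent, bounded, nonconstant amplitude. There $\partial_{ij}L(\mathbf x)=-v_iv_j\operatorname{Var}_Q(A\mid\mathbf X=\mathbf x)$, and this variance decays at most exponentially in $|\mathbf x|$.

A *protocol with feedback* of length $n$ is a finite sequence of countably valued messages $\Pi=(M_1,M_2,\dots)$. Message $M_k$ is sent by a prescribed node $i(k)$. It is a function of $X^{(i(k))}_{1:n}$ and of all earlier messages, which the center relays for free. The number of rounds is arbitrary. The rate of node $i$ is

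$$\frac1n\sum_{k:\,i(k)=i}H(M_k\mid M_1,\dots,M_{k-1}).\tag{1}$$

In a *protocol without feedback*, node $i$ sends one message $M_i$ that depends only on its own samples, and its rate is $H(M_i)/n$. In both cases the center decides from $\Pi$. We denote the type-I and type-II error probabilities by $\alpha_n$ and $\beta_n$.

**Remark 2.** As in [14], rates are measured only under $\mathcal H_0$. Our converses therefore also apply to fixed-length codes and to codes constrained under both hypotheses. Unlike in [14], the design may use the joint laws $P$ and $Q$.

## III. PERFORMANCE TRADEOFFS UNDER BLOCK CODING

**Definition 1.** A pair $(\mathbf R,\theta)$ is *achievable* if there is a sequence of protocols such that

(a) the limit superior of the rate of node $i$ is at most $R_i$, for all $i$;

(b) $\alpha_n\to0$;

(c) $\liminf_n\frac1n\log\frac1{\beta_n}\ge\theta$.

The *gap* is $D(P\|Q)-\sup\{\theta:(\mathbf R,\theta)\text{ achievable}\}$. We denote it by $\delta(\mathbf R)$ without feedback and by $\delta_{\rm fb}(\mathbf R)$ with feedback.

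**Theorem 1.** *Under (A1) and (A2), there are constants $0<c\le C<\infty$, depending only on $P$ and $Q$, such that for every $\mathbf R\in[0,\infty)^m$,*

$$c\sum_{i\in\mathcal V}e^{-2R_i}\le\delta(\mathbf R)\le C\sum_{i\in\mathcal V}e^{-2R_i},\tag{2}$$

$$c\sum_{\{i,j\}\in\mathcal E}e^{-2(R_i+R_j)}\le\delta_{\rm fb}(\mathbf R)\le C\sum_{\{i,j\}\in\mathcal E}e^{-2(R_i+R_j)}.\tag{3}$$

*The upper bounds need only uniform scalar quantization with entropy coding, at most one further bit per node and block, and, for (3), one round of feedback.*

*Proof:* See Section IV. ∎

In words, once each rate is increased by a constant, these simple schemes do as well as every block code, with any amount of interaction in the case of (3).

**Corollary 1.** *Let $\tau^*:=\min\{\sum_ir_i:\ r_i\ge0,\ r_i+r_j\ge1\text{ for }\{i,j\}\in\mathcal E\}$ be the fractional vertex cover number of the interaction graph. As $\varepsilon\to0$, the least total rate that gives a gap of at most $\varepsilon$ is*

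$$\frac{|\mathcal V|}2\log\frac1\varepsilon+O(1)\ \text{ without feedback},\qquad\frac{\tau^*}2\log\frac1\varepsilon+O(1)\ \text{ with feedback}.$$

*Proof:* By (2), the requirement is $R_i\ge\frac12\log\frac1\varepsilon+O(1)$ for each $i\in\mathcal V$. By (3), feedback replaces it with the same requirement on $R_i+R_j$ for each edge. ∎

Taking $r_i=1/2$ on $\mathcal V$ shows that $\tau^*\le|\mathcal V|/2$. For a star, $\tau^*=1$, so feedback divides the leading term by $m$.

### A. Tests based on scores

All our upper bounds use the functional from [14],

$$\Gamma(Z):=\log E[e^Z]-E[Z]\le E[e^Z-1-Z]\le\tfrac12E[Z^2e^{|Z|}].\tag{4}$$

The next lemma is a Chernoff-bound form of the typicality schemes in [2], [8].

**Lemma 1.** *Let $W_i$ be the real-valued output of a channel with input $X^{(i)}$, where the channels act independently and $I(X^{(i)};W_i)\le R_i$. Let*

$$S=S_0(\mathbf W)+\sum_{i=1}^mS_i(X^{(i)},\mathbf W)$$

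*have integrable terms. Then $\delta_{\rm fb}(\mathbf R)\le\Gamma(S-L)$. If each $S_i$ with $i\ge1$ depends on $\mathbf W$ only through $W_i$, then also $\delta(\mathbf R)\le\Gamma(S-L)$.*

*Proof:* Each node conveys its $n$ channel outputs. After the feedback, if any, node $i$ sends one bit saying whether the time average of $S_i$ exceeds $E[S_i]-\epsilon$. The center makes the same check for $S_0$ and accepts $\mathcal H_0$ if all checks pass. Then $\alpha_n\to0$ by the law of large numbers. Since $E_Q[e^S]=E[e^{S-L}]$, Markov's inequality gives

$$\tfrac1n\log\tfrac1{\beta_n}\ge E[S]-(m+1)\epsilon-\log E[e^{S-L}]=D(P\|Q)-\Gamma(S-L)-(m+1)\epsilon.$$

For deterministic quantizers the rate is $H(W_i)+O(1/n)$, as required.

For random channels we use the strong functional representation lemma [15]. It states that if $I(X;W)<\infty$, then $W$ can be written as a function of $X$ and an independent seed $\omega$, with $H(W\mid\omega)\le I(X;W)+\log_2(I(X;W)+1)+4$ in bits. Apply it to each node's block, with independent seeds. The representation is also valid under $Q$, because $P$ and $Q$ have the same null sets.

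It remains to fix the seeds. With probability at least $\pi_n:=(\eta_n/(1+\eta_n))^m$, each node's entropy given its seed is at most $1+\eta_n$ times its mean. Some seeds in this event have errors at most $3\alpha_n/\pi_n$ and $3\beta_n/\pi_n$. Let $\eta_n\to0$ slowly enough that $\alpha_n/\pi_n\to0$ and $\log\pi_n=o(n)$. ∎

### B. Change of measure

Define the *deficit* of a protocol as

$$\Delta:=D(P\|Q)-\tfrac1nD(P_\Pi\|Q_\Pi).$$

Data processing gives $(1-\alpha_n)\log(1/\beta_n)\le D(P_\Pi\|Q_\Pi)+\log2$. Hence a lower bound on $\Delta$ that holds for all $n$ and is continuous in the rates is also a lower bound on the gap.

Below, $P$ and $Q$ also denote the laws of the whole block together with any auxiliary randomness. This randomness is independent of the samples and has the same law under both hypotheses.

**Lemma 2.** *If $\Pi$ has the same law under $\tilde P$ as under $P$, and the $L_t$ are $\tilde P$-integrable, then*

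$$n\Delta\ge\sum_{t=1}^n\big(E[L_t]-E_{\tilde P}[L_t]\big)-D(\tilde P\|P).\tag{5}$$

*Proof:* We have $D(P_\Pi\|Q_\Pi)=D(\tilde P_\Pi\|Q_\Pi)\le D(\tilde P\|Q)=D(\tilde P\|P)+\sum_tE_{\tilde P}[L_t]$. ∎

This step is standard. The work lies in constructing $\tilde P$ for an arbitrary protocol. We will mostly take $d\tilde P=\Lambda\,dP$, where $\Lambda$ is a product of factors $1-z$ and $E[\Lambda\mid\Pi]=1$. For $E[z]=0$ and $|z|\le1$,

$$E[(1-z)\log(1-z)]\le E[z^2],\tag{6}$$

and the left side is $(\frac12+o(1))E[z^2]$ as $\sup|z|\to0$.

## IV. CALCULATION OF THE GAP FUNCTIONS

This section proves Theorem 1. The letter $C$ denotes constants that depend only on $P$ and $Q$.

### A. Upper bounds

Let $R_0:=\max_iH(\lfloor X^{(i)}\rfloor)<\infty$. If $R_i\ge R_0$, node $i$ sends

$$\hat X^{(i)}=\lfloor N_iX^{(i)}\rfloor/N_i,\qquad N_i=\lfloor e^{R_i-R_0}\rfloor.$$

This has entropy at most $R_i$ and error at most $Ce^{-R_i}$. If $R_i<R_0$, set $\hat X^{(i)}=0$. The error is then at most $Ce^{-R_i}|X^{(i)}|$.

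Put $\varepsilon=\sum_{i\in\mathcal V}e^{-R_i}$ for (2), and $\varepsilon=\sum_{\{i,j\}\in\mathcal E}e^{-R_i-R_j}$ for (3). We must bound the gap by $C\varepsilon^2$. The gap never exceeds $D(P\|Q)$, so we may assume that $\varepsilon$ is small. By Lemma 1, (4) and (A1), it then suffices to find a score with

$$|S-L|\le C\varepsilon(1+|\mathbf X|).\tag{7}$$

*Without feedback*, every $i\in\mathcal V$ has $R_i\ge R_0$, since $\varepsilon$ is small. Write $L(\mathbf x)=L'(\mathbf x)+\sum_{i\notin\mathcal V}f_i(x_i)$, where $L'$ depends only on the coordinates in $\mathcal V$. The gradient of $L'$ grows at most linearly, so $S=L'(\hat{\mathbf X})+\sum_{i\notin\mathcal V}f_i(X^{(i)})$ satisfies (7).

*With feedback*, let $K$ bound the second derivatives of $L$. For any $\mathbf x$ and $\hat{\mathbf x}$,

$$\Big|L(\mathbf x)-L(\hat{\mathbf x})-\sum_i\big[L(x_i,\hat{\mathbf x}_{-i})-L(\hat{\mathbf x})\big]\Big|\le K\sum_{\{i,j\}\in\mathcal E}|x_i-\hat x_i|\,|x_j-\hat x_j|.\tag{8}$$

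To see this, move from $\hat{\mathbf x}$ to $\mathbf x$ one coordinate at a time. When coordinate $i$ moves, the earlier moves have changed $\partial_iL$ by at most $K\sum_{j<i,\,\{i,j\}\in\mathcal E}|x_j-\hat x_j|$. Now take

$$S=\sum_i\Big[L(X^{(i)},\hat{\mathbf X}^{(-i)})-\frac{m-1}mL(\hat{\mathbf X})\Big].$$

Since $\varepsilon$ is small, each edge has an endpoint with rate at least $R_0$. Thus (8) gives (7).

**Remark 3.** In the feedback scheme, each node corrects the first-order effect of its own quantization error, so only products of errors remain. The center relays messages and takes the AND of $m$ bits. It needs no knowledge of $P$ or $Q$.

### B. Lower bounds

We need two lemmas. The first rests on Hoeffding's covariance identity. Let $\phi$ be a bounded, nondecreasing, nonzero function on $(0,1)$ with zero integral. Put

$$\Phi(u):=\int_u^1\phi,\qquad c_\phi:=\int_0^1\log\Phi.$$

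The function $\Phi$ is concave and positive on $(0,1)$, so $c_\phi$ is finite.

**Lemma 3.** *Let $X$ have density $f$, distribution function $F$ and finite variance. Let $g\in C^1$ have a derivative of at most linear growth. Then*

$$E[g(X)\phi(F(X))]=\int g'(x)\Phi(F(x))\,dx.\tag{9}$$

*If $g'\ge0$ on an interval that contains $X$ almost surely, this is at least $\exp(E[\log g'(X)]+c_\phi+h(X))$, whenever these terms are finite.*

*Proof:* Write $g(X)-g(0)=\int g'(x)(\mathbb 1\{X>x\}-\mathbb 1\{0>x\})\,dx$. Since $F(X)$ is uniform, $E[\phi(F(X))]=0$ and $E[\mathbb 1\{X>x\}\phi(F(X))]=\Phi(F(x))$. Fubini's theorem gives (9). Under the sign assumption, the integral is at least $E[g'(X)\Phi(F(X))/f(X)]$. Apply Jensen's inequality. ∎

The second lemma removes the dependence under the null at a cost that does not grow with the rates. It adapts the dyadic decomposition of Li and El Gamal [16]. Fix an edge $\{i,j\}$ and write $X=X^{(i)}$, $Y=X^{(j)}$.

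**Lemma 4.** *There is a random variable $G$, generated from $\mathbf X$ and auxiliary randomness, such that under $P$:*

*(a) $G$ determines every coordinate of $\mathbf X$ other than $X$ and $Y$;*

*(b) given $G$, the pair $(X,Y)$ is uniform on an axis-parallel square of side $\ell=\ell(G)\le1$, on which $\partial_{ij}L$ has constant sign;*

*(c) $E[\log\ell]>-\infty$.*

*Proof:* Let $\xi$ be uniform on $(0,1)$ and put $T=\xi\,p(\mathbf X)$. Given $T$, the vector $\mathbf X$ is uniform on $\{p>T\}$. By (A2), this set agrees up to a null set with the open set $\mathcal O=\{p>T,\ \partial_{ij}L\ne0\}$. The maximal half-open dyadic cubes of side at most 1 contained in $\mathcal O$ partition it. Let $G$ consist of $T$, the cube containing $\mathbf X$, and the other $m-2$ coordinates. This gives (a) and (b).

By (A1), $\mathcal O$ contains the sup-norm ball around $\mathbf X$ of radius

$$r=C^{-1}\min\Big\{1,\ |\partial_{ij}L(\mathbf X)|,\ \frac{\log(1/\xi)}{1+|\mathbf X|}\Big\}.$$

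Hence $\ell\ge r/2$, and $E[\log r]>-\infty$ by (A1) and (A2). ∎

Now take any protocol with feedback whose rates are at most $\mathbf R$. Generate $G_t$ from $\mathbf X_t$, independently over time, and let $\mathcal F=\sigma(\Pi,G_{1:n})$.

Once the other nodes' samples are fixed, the pairs $(x_{1:n},y_{1:n})$ that produce a given transcript form a product set. This is because each message constrains only its sender's samples. So $X_{1:n}$ and $Y_{1:n}$ are independent given $\mathcal F$, and both have conditional densities. The other nodes' messages are determined by $G_{1:n}$ and the earlier messages, so (1) gives

$$h(X_{1:n}\mid\mathcal F)+h(Y_{1:n}\mid\mathcal F)=2nE[\log\ell]-H(\Pi\mid G_{1:n})\ge n\big(2E[\log\ell]-R_i-R_j\big).\tag{10}$$

We reveal $X_{1:n}$ forward in time and $Y_{1:n}$ backward. Opposite orders of conditioning are familiar from two-way source coding [17]. Using time reversal to build a coupling is an idea of Courtade, Fathi and Mikulincer [18].

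Let $F_t$ be the conditional distribution function of $X_t$ given $(\mathcal F,X_{1:t-1})$, and let $\tilde F_t$ be that of $Y_t$ given $(\mathcal F,Y_{t+1:n})$. Put $U_t=F_t(X_t)$ and $V_t=\tilde F_t(Y_t)$. Given $\mathcal F$, these $2n$ variables are independent and uniform. Moreover, given $\mathcal F$, the sample $X_t$ is almost surely a function of $U_{1:t}$, and $Y_t$ is a function of $V_{t:n}$.

Take $\phi(u)=2u-1$, for which $c_\phi=-2$ and $\int\phi^2=1/3$. Let $s_t$ be the sign of $\partial_{ij}L$ on the $t$th square. For $0\le\lambda\le1$ define

$$\Lambda=\prod_{t=1}^n\big(1-\lambda s_t\phi(U_t)\phi(V_t)\big).\tag{11}$$

Then $E[\Lambda\mid\mathcal F]=1$, and (6) gives $E[\Lambda\log\Lambda]\le n\lambda^2/9$.

Given $\mathcal F$, the variable $L_t$ depends only on $U_{1:t}$ and $V_{t:n}$. In $E[\Lambda L_t]$ we may therefore average over $V_r$ for $r<t$ and over $U_r$ for $r>t$. This removes every factor of (11) except the $t$th, so

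$$E[L_t]-E[\Lambda L_t]=\lambda\gamma_t,\qquad\gamma_t:=E[s_tL_t\phi(U_t)\phi(V_t)].$$

Condition on $(\mathcal F,X_{1:t-1},Y_{t+1:n})$ and apply (9) in each variable. Jensen's inequality, used as in Lemma 3, then gives

$$\begin{aligned}\gamma_t&=E\iint|\partial_{ij}L|\,\Phi(F_t(x))\,\Phi(\tilde F_t(y))\,dx\,dy\\&\ge\exp\Big(E[\log|\partial_{ij}L(\mathbf X)|]-4+h(X_t\mid\mathcal F,X_{1:t-1})+h(Y_t\mid\mathcal F,Y_{t+1:n})\Big).\end{aligned}$$

These conditional entropies are nonpositive and their sum obeys (10), so they are finite. Averaging over $t$ and using convexity of the exponential, we get

$$\frac1n\sum_t\gamma_t\ge a\,e^{-R_i-R_j},\qquad a:=\exp\big(E[\log|\partial_{ij}L(\mathbf X)|]+2E[\log\ell]-4\big)>0.$$

Choose $\lambda=\min\{a,1\}e^{-R_i-R_j}$. Lemma 2 yields

$$\Delta\ge\tfrac89\min\{a,1\}^2\,e^{-2(R_i+R_j)}.\tag{12}$$

Averaging (12) over the edges proves the lower bound in (3).

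For (2), take a protocol without feedback and an edge $\{i,j\}$. Let all nodes except $j$ send their messages, and feed these back to node $j$. Node $j$ can compute the center's decision and send it as one bit. The new protocol has the same errors and has $R_j=0$ in the limit. By (12), $\delta(\mathbf R)\ge c\,e^{-2R_i}$. Averaging over $i\in\mathcal V$ completes the proof of Theorem 1. ∎

**Remark 4.** The measure defined by (11) preserves the law of $(\Pi,G_{1:n})$. So (12) still holds if the samples of all nodes other than $i$ and $j$ are public. It follows that in the problem of [1], where one node $i\in\mathcal V$ is compressed and the center sees everything else, the gap is of order $e^{-2R_i}$.

## V. HIGH-RATE REGIME

Suppose now that the nodes see independent noise under $\mathcal H_0$. Define

$$J_i(x):=\operatorname{Var}\big(\partial_iL(x,\mathbf X^{(-i)})\big).$$

By (A1), $J_i$ is bounded and continuous.

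**Theorem 2.** *Assume (A1) and (A2). Suppose that $P$ is a product measure, that no node is isolated, and that $\partial_{ij}L$ vanishes nowhere for each $\{i,j\}\in\mathcal E$. Then each $E[\log J_i(X^{(i)})]$ is finite, and as $\min_iR_i\to\infty$,*

$$\delta(\mathbf R)=\frac{1+o(1)}{4\pi e}\sum_{i=1}^m\exp\Big(2h(X^{(i)})+E[\log J_i(X^{(i)})]-2R_i\Big).\tag{13}$$

*Proof:* Finiteness and the lower bound are proved in the Appendix. For the upper bound we compand each observation, as in functional quantization [19].

Fix $\eta>0$ and let $\psi_i(x)=\int_0^x\sqrt{J_i+\eta}$. This is a bi-Lipschitz $C^1$ bijection. Let $N_1,\dots,N_m$ be independent copies of a bounded variable $N$ with zero mean, unit variance and finite differential entropy. Set $W_i=\psi_i(X^{(i)})+\sigma_iN_i$, where

$$\log\sigma_i=h(X^{(i)})+\tfrac12E[\log(J_i(X^{(i)})+\eta)]+\eta-h(N)-R_i.$$

Differential entropy is upper semicontinuous under $L^2$ convergence, so

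$$\limsup_{\sigma_i\to0}h(W_i)\le h(\psi_i(X^{(i)}))=h(X^{(i)})+\tfrac12E[\log(J_i(X^{(i)})+\eta)].$$

Thus $I(X^{(i)};W_i)=h(W_i)-h(N)-\log\sigma_i\le R_i$ at high rates.

Let $\hat X^{(i)}=\psi_i^{-1}(W_i)$ and $\bar L_i(x)=E[L(x,\mathbf X^{(-i)})]$, and put $L^\circ(\mathbf x)=L(\mathbf x)-\sum_i\bar L_i(x_i)$. Use the score $S=L^\circ(\hat{\mathbf X})+\sum_i\bar L_i(X^{(i)})$, which needs no feedback. With $\sigma=\max_i\sigma_i$, we have pointwise

$$S-L=L^\circ(\hat{\mathbf X})-L^\circ(\mathbf X)=\sum_i\frac{\partial_iL^\circ(\mathbf X)}{\psi_i'(X^{(i)})}\,\sigma_iN_i+o(\sigma),$$

and also $|S-L|\le C_{\eta,N}\,\sigma(1+|\mathbf X|)$ for $\sigma\le1$. Since $E[(\partial_iL^\circ)^2\mid X^{(i)}]=J_i(X^{(i)})$, (4) and dominated convergence give $\Gamma(S-L)\le(\frac12+o(1))\sum_i\sigma_i^2$. Apply Lemma 1. Finally, let $\eta\to0$, and let $h(N)\to\frac12\log(2\pi e)$ along truncated Gaussians. ∎

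**Remark 5.** If $N$ is uniform, then $e^{2h(N)}=12$. The channel is then realized sample by sample by a uniform quantizer with subtractive dither, whose entropy given the dither equals $I(X^{(i)};W_i)$ [20]. A node therefore needs only an entropy-coded scalar quantizer, one running sum and one final bit. At high rates this scheme is within $\frac12\log_2(\pi e/6)<0.255$ bit per sample and node of the best block code.

## VI. GAUSSIAN CASE WITH FEEDBACK

Let $P=\mathcal N(0,I_m)$ and $Q=\mathcal N(\mathbf b,\Omega^{-1})$, with $\Omega$ positive definite. Then $L(\mathbf x)$ equals $\sum_{i<j}\Omega_{ij}x_ix_j$ plus a sum of functions of single coordinates. Put $\sigma_i=e^{-R_i}$ and define

$$\delta_G(\mathbf R):=\max_\rho\Big\{\tfrac12\log\det\rho-\sum_{i<j}\Omega_{ij}\sigma_i\sigma_j\rho_{ij}\Big\},\tag{14}$$

where $\rho$ ranges over positive definite matrices with unit diagonal. The objective is strictly concave and tends to $-\infty$ at the boundary, so it has a unique maximizer $\rho^*$.

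**Theorem 3.** *For these hypotheses, $\delta_{\rm fb}(\mathbf R)\le\delta_G(\mathbf R)$, with equality whenever $\Omega_{ij}\rho^*_{ij}\le0$ for all $i\ne j$. This sign condition holds*

*(i) for every $\mathbf R$, if the off-diagonal entries of $\Omega$ can be made nonpositive by changing the signs of some coordinates;*

*(ii) for every $\Omega$, once $\min_iR_i$ exceeds a threshold that depends on $\Omega$.*

Case (i) includes a common Gaussian signal with arbitrary gains, $\Omega^{-1}=I+\mathbf v\mathbf v^{\mathsf T}$. It also includes every model whose interaction graph is a forest.

The forward-backward construction handles one edge at a time. To treat all edges at once we use optimal transport. Let $\gamma$ be the standard Gaussian density on $\mathbb R^n$, and let $\mu$ be another density. The theorems of Brenier and McCann (see [21]) give a convex function whose gradient $T$ maps $\gamma$ to $\mu$. The absolutely continuous part $\mathsf H$ of its distributional Hessian satisfies $\gamma(x)=\mu(T(x))\det\mathsf H(x)$ almost everywhere. Define $s(\mu):=e^{h(\mu)/n}/\sqrt{2\pi e}$.

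**Lemma 5.** *Let $\mu_1,\mu_2$ have finite second moments and finite entropies, and let $T_1,T_2$ be the corresponding maps. Let $\xi,\zeta$ be jointly Gaussian standard vectors with $E[\xi\zeta^{\mathsf T}]=rI_n$. Then*

$$r\mapsto E\langle T_1(\xi),T_2(\zeta)\rangle-n\,r\,s(\mu_1)s(\mu_2)$$

*is nondecreasing on $(-1,1)$.*

This is a form of the entropic Blaschke–Santaló inequality [22]; related inequalities for several measures appear in [23], [24]. We give a direct proof, because we need one map per node that works against all the other nodes.

*Proof:* For either map, the Jacobian equation gives $E[\log\det\mathsf H(\xi)]=n\log s(\mu)$. For $0<\tau<1$, put $T^\tau(x)=E[T(\tau x+\sqrt{1-\tau^2}\,\xi')]$ with $\xi'$ standard Gaussian. This map is smooth, and its Jacobian $DT^\tau$ is symmetric and square-integrable. The singular part of the Hessian of a convex function is positive semidefinite, so

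$$DT^\tau(x)\succeq\tau E\big[\mathsf H(\tau x+\sqrt{1-\tau^2}\,\xi')\big].$$

Concavity of $\log\det$ gives $E[\log\det DT^\tau(\xi)]\ge n\log(\tau s(\mu))$.

For positive semidefinite matrices, $\operatorname{tr}(AB)\ge n(\det A\det B)^{1/n}$. Gaussian integration by parts and Jensen's inequality therefore give

$$\frac d{dr}E\langle T_1^\tau(\xi),T_2^\tau(\zeta)\rangle=E\operatorname{tr}\big(DT_1^\tau(\xi)\,DT_2^\tau(\zeta)\big)\ge n\tau^2s(\mu_1)s(\mu_2).$$

Integrate in $r$ and let $\tau\to1$, using $T^\tau\to T$ in $L^2(\gamma)$. ∎

*Proof of Theorem 3:* Put $A=(\rho^*)^{-1}$. Stationarity in (14) says that $A_{ij}=\Omega_{ij}\sigma_i\sigma_j$ for $i\ne j$.

*Achievability.* Use Gaussian channels with $X^{(i)}=W_i+\sigma_i\xi_i$ under $P$, where $\xi_i$ is standard Gaussian and independent of $W_i$. Then $I(X^{(i)};W_i)=R_i$. In the score $S=L-\frac12\boldsymbol\xi^{\mathsf T}(A-I)\boldsymbol\xi$, all products $\xi_i\xi_j$ with $i\ne j$ cancel, so Lemma 1 applies. Using $\operatorname{tr}(A\rho^*)=m$, we obtain

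$$\Gamma(S-L)=-\tfrac12\log\det A+\tfrac12\operatorname{tr}(A-I)=\delta_G(\mathbf R).$$

*Converse.* Given $\Pi$, the blocks $X^{(i)}_{1:n}$ are independent. The law $\mu_i$ of block $i$ is a Gaussian conditioned on a set of positive probability. Let $T_i$ be its transport map.

Define $\tilde P$ by drawing a transcript from $P_\Pi$ and setting $X^{(i)}_{1:n}=T_i(\zeta_i)$, where $(\zeta_1,\dots,\zeta_m)$ is centered Gaussian with covariance $\rho^*\otimes I_n$. Each block still has conditional law $\mu_i$, so the blocks reproduce the drawn transcript. Data processing gives $D(\tilde P\|P)\le-\frac n2\log\det\rho^*$. The single-coordinate terms of $L$ keep their means. Lemmas 2 and 5 and the sign condition now give

$$\Delta\ge\tfrac12\log\det\rho^*-\sum_{i<j}\Omega_{ij}\rho^*_{ij}\,E[s(\mu_i)s(\mu_j)].$$

By independence under $P$, we have $I(X^{(i)}_{1:n};\Pi)\le H(\Pi\mid\mathbf X^{(-i)}_{1:n})\le nR_i$. Hence $E[\log s(\mu_i)]\ge-R_i$, and Jensen's inequality gives $E[s(\mu_i)s(\mu_j)]\ge\sigma_i\sigma_j$. Thus $\Delta\ge\delta_G(\mathbf R)$. With $\rho^*$ held fixed, the bound is continuous in the rates, so it passes to the gap.

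*The sign condition.* The condition is unchanged by sign changes of the coordinates. In case (i) we may thus assume that the positive definite matrix $A$ has nonpositive off-diagonal entries. Such a matrix has an entrywise nonnegative inverse.

For (ii), write $A=B+\Sigma\Omega^\circ\Sigma$, where $B$ is diagonal, $\Sigma=\operatorname{diag}(\sigma_i)$, and $\Omega^\circ$ is the off-diagonal part of $\Omega$. Comparing $\rho^*$ with $I$ in (14) shows that $\det\rho^*\to1$ as $\Sigma\to0$. Hence $\rho^*\to I$ and $B\to I$. The identity

$$\rho^*=B^{-1}-B^{-1}\Sigma\,\Omega^\circ(I+\Sigma B^{-1}\Sigma\,\Omega^\circ)^{-1}\Sigma B^{-1}$$

then gives $\rho^*_{ij}=-\sigma_i\sigma_j(\Omega_{ij}+o(1))$ for $i\ne j$. ∎

For Gaussian nodes, $J_i=\sum_{j\ne i}\Omega_{ij}^2$. If no node is isolated, Theorem 2 and a second-order expansion of (14) give, as $\min_iR_i\to\infty$,

$$\delta(\mathbf R)\sim\frac12\sum_{i<j}\Omega_{ij}^2\big(e^{-2R_i}+e^{-2R_j}\big),\qquad\delta_{\rm fb}(\mathbf R)\sim\frac12\sum_{i<j}\Omega_{ij}^2\,e^{-2R_i}e^{-2R_j}.$$

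## VII. CONCLUSION AND DISCUSSION

For scalar observations satisfying (A1) and (A2), the interaction graph determines the rate needed to approach Stein's exponent, up to an additive constant. An isolated node needs zero rate, which agrees with the observation in [14] about independent nodes. Without feedback, any other node needs rate $\frac12\log(1/\varepsilon)+O(1)$ to reach a gap $\varepsilon$, whatever code it uses. With feedback, the two endpoints of an edge can share this rate.

Several questions remain. Our exact results assume independence under the null. When the null is dependent, binning may change the constants, and we have determined only the order of the gap. With feedback, we have not found the exact constant for non-Gaussian laws, or the Gaussian exponent when the sign condition fails. Vector observations at a node are also not covered.

## APPENDIX: LOWER BOUND IN THEOREM 2

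We perturb all nodes at once. The main difficulty is to show that their contributions add. For this we first give the center a small amount of extra information.

Fix $\epsilon\in(0,1)$. Choose $\phi$ as in Lemma 3 with

$$\int_0^1\phi^2\le1,\qquad c_\phi\ge-\tfrac12\log(2\pi e)-\epsilon.\tag{15}$$

A standard normal quantile function clipped at a high enough level will do. Indeed, as the level grows, $\Phi(u)$ increases to the normal density at the $u$-quantile, and monotone convergence applies.

When discussing one node $i$, we write $X=X^{(i)}$, $\mathbf Y=\mathbf X^{(-i)}$ and $M=M_i$.

*Step 1: directions of perturbation.* For a bounded function $w$ with $E[w(\mathbf Y)]=0$ and $E[w(\mathbf Y)^2]=1$, put $g_w(x)=E[L(x,\mathbf Y)w(\mathbf Y)]$. By Cauchy–Schwarz, $|g_w'|\le\sqrt{J_i}$.

Choose a neighbor $j$ of $i$. Let $w_*(\mathbf y)$ be the sign of $y_j-\operatorname{median}(X^{(j)})$ times the sign of $\partial_{ij}L$, and write $g_*=g_{w_*}$. Apply Lemma 3 in the variable $y_j$, with the function $\operatorname{sign}(2u-1)$. It shows that $g_*'>0$ everywhere. Together with (A2) and Jensen's inequality, it also gives $E[\log g_*'(X)]>-\infty$. Hence $J_i>0$ and $E[\log J_i(X)]$ is finite.

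Let $v_x$ be $\partial_iL(x,\mathbf Y)$, centered and scaled to unit variance. Then $x\mapsto v_x$ is continuous in $L^2$, and $g_w'(x)=\sqrt{J_i(x)}\,E[v_xw(\mathbf Y)]$. Divide a large compact interval into short intervals $\mathcal I$. For each one, choose a zero-mean, unit-variance step function $w_{\mathcal I}$ on a finite grid such that $E[v_xw_{\mathcal I}(\mathbf Y)]\ge e^{-\epsilon/2}$ for all $x\in\mathcal I$. On the two remaining half-lines use $w_*$. Put $\kappa_i(x)=g'_{w_{\mathcal I}}(x)$ for $x\in\mathcal I$. If the compact interval is large enough, then

$$\kappa_i>0,\qquad E[\log\kappa_i(X)]\ge\tfrac12E[\log J_i(X)]-\epsilon.\tag{16}$$

Do this for every node. Then refine all the partitions, keeping them finite, so that every step function used depends only on the cells of the samples. Each subinterval inherits its function $w_{\mathcal I}$. Let $C_t$ denote the cell of $X_t$. Refining further, we can ensure for every node that

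$$\int E\big[\operatorname{Var}(\mathbb 1\{X_t\le x\}\mid C_t)\big](1+x^2)\,dx\le\epsilon^2.\tag{17}$$

This follows by dominated convergence. The expected variance is at most the largest cell probability, and also at most $\operatorname{Var}(\mathbb 1\{X_t\le x\})$.

None of these choices depends on the rates or on the protocol. Define

$$a_i=\frac{\exp\big(h(X^{(i)})+\frac12E[\log J_i(X^{(i)})]-R_i\big)}{\sqrt{2\pi e}},\qquad\delta_0=\frac12\sum_ia_i^2,$$

so that (13) reads $\delta(\mathbf R)\sim\delta_0$. Take any protocol without feedback with $H(M_i)\le nR_i$. We will show that $\Delta\ge(1-O(\epsilon))\delta_0$ when $\delta_0$ is small, so we may assume $\Delta\le\delta_0$. Below, $o(1)$ refers to $\delta_0\to0$ with $\epsilon$ fixed, uniformly in $n$ and in the protocol.

*Step 2: the message almost determines the cells.* Let $x_0$ be an endpoint of a cell. Put

$$B_t=\mathbb 1\{X_t>x_0\},\qquad\pi_t=E[B_t\mid M,B_{1:t-1}],\qquad b_t=B_t-\pi_t.$$

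With $\lambda=\sqrt{\delta_0}$, let $\Lambda=\prod_t(1-\lambda b_tw_*(\mathbf Y_t))$. The $b_t$ are martingale differences given $(M,\mathbf Y_{1:n})$, so $E[\Lambda\mid\Pi]=1$.

When $\Lambda$ is integrated against a function of $(X_{1:n},\mathbf Y_t)$, averaging over $\mathbf Y_r$ for $r\ne t$ removes all factors but the $t$th. Thus (6) gives $E[\Lambda\log\Lambda]\le n\lambda^2$, and

$$E[L_t]-E[\Lambda L_t]=\lambda E[b_tg_*(X_t)]=\lambda E\big[|b_t|\,|g_*(X_t)-g_*(x_0)|\big].$$

The last equality uses $E[b_t]=0$ and the monotonicity of $g_*$. By Lemma 2, the last expectation is at most $2\sqrt{\delta_0}$ on average over $t$. Since $g_*$ is strictly increasing,

$$\frac1n\sum_tE|b_t|\le P\big(|g_*(X)-g_*(x_0)|\le\delta_0^{1/4}\big)+2\delta_0^{1/4}=o(1).$$

The binary entropy of $\pi_t$ is at most $2\sqrt{\pi_t(1-\pi_t)}$, and $E|b_t|=2E[\pi_t(1-\pi_t)]$. So $H(B_{1:n}\mid M)=n\,o(1)$. Summing over the finitely many endpoints gives

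$$H(C_{1:n}\mid M)=n\,o(1).\tag{18}$$

*Step 3: making the conditional marginals stable.* This step uses a variance potential, as in correlation rounding [25]. For the output $W$ of a channel with input $X_{1:n}$, define

$$\Psi(W)=\sum_t\int E\big[\operatorname{Var}(\mathbb 1\{X_t\le x\}\mid W)\big](1+x^2)\,dx.$$

Among all such $W$ that contain $(M,C_{1:n})$, choose $W_i$ to come within $n\epsilon\delta_0$ of the infimum of

$$\Psi(W)+\epsilon\,I(X_{1:n};W\mid M,C_{1:n}).$$

Compare $W_i$ with $W=(M,C_{1:n})$. By (17), $I(X_{1:n};W_i\mid M,C_{1:n})\le n(\epsilon+\delta_0)$. Together with (18), this gives, for small $\delta_0$,

$$h(X_{1:n}\mid W_i)\ge n\big(h(X)-R_i-2\epsilon\big).\tag{19}$$

Next, let $W'$ be any variable jointly distributed with $(X_{1:n},W_i)$, and compare $W_i$ with $(W_i,W')$. Let $F_t$ and $F_t'$ be the distribution functions of $X_t$ given $W_i$ and given $(W_i,W')$, respectively. Let $d_t=\int|F_t-F_t'|\,dx$ be their Wasserstein-1 distance. Cauchy–Schwarz, the law of total variance and the choice of $W_i$ give

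$$\begin{aligned}\frac1\pi\sum_tE[d_t^2]&\le\sum_tE\int(F_t-F_t')^2(1+x^2)\,dx\\&=\Psi(W_i)-\Psi(W_i,W')\le\epsilon\,I(X_{1:n};W'\mid W_i)+n\epsilon\delta_0.\end{aligned}\tag{20}$$

*Step 4: the perturbation.* Generate $W_1,\dots,W_m$ with independent auxiliary randomness. The vector $\mathbf W$ determines $\Pi$ and all cells. Given $\mathbf W$, the nodes' blocks are independent, and block $i$ has law $\mu_i=P(\,\cdot\mid W_i)$. By (19), this law has a density.

Let $U_t^{(i)}$ be the conditional distribution function of $X_t$ given $(W_i,X_{1:t-1})$, evaluated at $X_t$. Given $\mathbf W$, all these variables are independent and uniform. Set

$$\Lambda_i=\prod_t\big(1-a_i\,w_{C_t}(\mathbf Y_t)\,\phi(U_t^{(i)})\big),\qquad d\tilde P=\Big(\prod_i\Lambda_i\Big)dP.$$

The factors are positive for small $\delta_0$, and each $w_{C_t}(\mathbf Y_t)$ is a function of $\mathbf W$. Hence $\tilde P$ preserves the law of $\mathbf W$. Given $\mathbf W$, it makes the blocks independent with laws $\nu_i=\Lambda_i\mu_i$. By (15) and the statement after (6),

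$$D(\tilde P\|P)=\sum_iE[D(\nu_i\|\mu_i)],\qquad E[D(\nu_i\|\mu_i)]\le\big(\tfrac12+o(1)\big)na_i^2.\tag{21}$$

First perturb node $i$ alone. The $\mathbf Y_r$ are i.i.d. and independent of $(X_{1:n},W_i)$, and every $w_{\mathcal I}$ has zero mean. Therefore $E[\Lambda_i\mid X_{1:n},W_i]=1$ and

$$E[L_t]-E[\Lambda_iL_t]=a_iE\big[\phi(U_t^{(i)})\,g_{w_{C_t}}(X_t)\big].$$

Given $(W_i,X_{1:t-1})$, the sample $X_t$ lies in the known interval $C_t$, on which $g_{w_{C_t}}'=\kappa_i>0$. Apply Lemma 3 conditionally. Then use Jensen's inequality over the conditioning and over $t$, together with (15), (16) and (19):

$$\sum_t\big(E[L_t]-E[\Lambda_iL_t]\big)\ge na_i\exp\Big(E[\log\kappa_i(X)]+c_\phi+\tfrac1nh(X_{1:n}\mid W_i)\Big)\ge na_i^2e^{-4\epsilon}.\tag{22}$$

*Step 5: the contributions add.* Let $d_{i,t}$ be the Wasserstein-1 distance between the time-$t$ marginals of $\nu_i$ and $\mu_i$. Under the measure $\Lambda_i\,dP$, both $(X_{1:n},W_i)$ and $\mathbf W$ keep their laws, and $X_{1:n}$ has law $\nu_i$ given $\mathbf W$. We may thus apply (20) under this measure, with $W'=(W_j)_{j\ne i}$. The mutual information there equals $E[D(\nu_i\|\mu_i)]$, which is at most $2n\delta_0$ by (21). So

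$$\sum_tE[d_{i,t}^2]\le3\pi\epsilon\,n\delta_0.\tag{23}$$

Given $\mathbf W$, couple the time-$t$ marginals of $\nu_i$ and $\mu_i$ optimally, independently for different $i$. Take expectations in (8), with $x_i$ drawn from the first marginal and $\hat x_i$ from the second. This gives

$$E[L_t]-E_{\tilde P}[L_t]\ge\sum_i\big(E[L_t]-E[\Lambda_iL_t]\big)-K\sum_{i<j}E[d_{i,t}d_{j,t}].$$

Sum over $t$ and apply Lemma 2, using (21)–(23) and Cauchy–Schwarz:

$$\Delta\ge\Big(2e^{-4\epsilon}-1-o(1)-3\pi K\binom m2\epsilon\Big)\delta_0.$$

Since $\epsilon$ was arbitrary, this proves the lower bound in (13). ∎

## REFERENCES

[1] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[2] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[3] M. S. Rahman and A. B. Wagner, "On the optimality of binning for distributed hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

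[4] H. M. H. Shalaby and A. Papamarcou, "Multiterminal detection with zero-rate data compression," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[5] Y. Xiang and Y.-H. Kim, "Interactive hypothesis testing with communication constraints," in *Proc. Allerton Conf.*, 2012.

[6] H. Wu and S. Watanabe, "Distributed hypothesis testing against dependence," arXiv:2608.24403, 2026.

[7] H. Shimokawa, T. S. Han, and S. Amari, "Error bound of hypothesis testing with data compression," in *Proc. IEEE ISIT*, 1994.

[8] G. Katz, P. Piantanida, and M. Debbah, "Collaborative distributed hypothesis testing," arXiv:1604.01292, 2016.

[9] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Error exponents in distributed hypothesis testing of correlations," in *Proc. IEEE ISIT*, 2019.

[10] R. Zamir and T. Berger, "Multiterminal source coding with high resolution," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[11] R. Gupta and A. O. Hero, "High-rate vector quantization for detection," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

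[12] J. Villard and P. Bianchi, "High-rate vector quantization for the Neyman–Pearson detection of correlated processes," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[13] W. P. Tay, "The value of feedback in decentralized detection," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[14] Y. İnan, M. Kayaalp, A. H. Sayed, and E. Telatar, "A fundamental limit of distributed hypothesis testing under memoryless quantization," in *Proc. IEEE ICC*, 2022. Extended version: arXiv:2206.12232.

[15] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[16] C. T. Li and A. El Gamal, "Distributed simulation of continuous random variables," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[17] A. H. Kaspi, "Two-way source coding with a fidelity criterion," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[18] T. A. Courtade, M. Fathi, and D. Mikulincer, "Stochastic proof of the sharp symmetrized Talagrand inequality," arXiv:2407.09465, 2024.

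[19] V. Misra, V. K. Goyal, and L. R. Varshney, "Distributed scalar quantization for computing: High-resolution analysis and extensions," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[20] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[21] R. J. McCann, "A convexity principle for interacting gases," *Adv. Math.*, vol. 128, 1997.

[22] M. Fathi, "A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure," *Electron. Commun. Probab.*, vol. 23, 2018.

[23] S. Nakamura and H. Tsuji, "A generalized Legendre duality and Gaussian saturation," arXiv preprint, 2024.

[24] T. A. Courtade and E. Wang, "Generalized Blaschke–Santaló-type inequalities, without symmetry restrictions," arXiv preprint, 2025.

[25] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. ACM-SIAM SODA*, 2012.
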